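# Sharp Rates for the Bellman Residual in Continuous-time Value Function Approximation without Smoothness or Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for continuous-time reinforcement learning fit a smooth function to a second-order Bellman equation. In physical tasks, however, constrained policies are often only Lipschitz and the noise is degenerate, so the value function need not be differentiable. We determine how small the Bellman residual can be made in this situation. Suppose that the closed loop is Lipschitz and that the cost and the value function are $s$-Hölder. Up to logarithms, a Gaussian kernel of bandwidth $\sigma$ then achieves residual $\sigma^{s}$ in root mean square along trajectories, and $\sigma^{2s/3}$ uniformly over the state space. More generally, the exponent in $L^p$ is $2ps/(3p-2)$ for $2\le p\le\infty$. All these exponents are optimal in dimension three and higher. As consequences, a constrained kernel estimator attains the minimax rate of policy evaluation, and temporal-difference fixed points have errors of optimal order uniformly in the time interval, both up to logarithms.

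## 1 Introduction

In continuous-time (CT) reinforcement learning, the value function (VF) $V$ of a policy is tied to the immediate cost $R$ by an equation $UV=R$, where $U$ is a linear differential operator. Many algorithms look for a smooth function $v$ whose *Bellman residual* $Uv-R$ is small [2, 3]. Ohnishi, Yukawa, Johansson and Sugiyama [1] turned this search into supervised learning. They showed that $U$ carries a reproducing kernel Hilbert space (RKHS) of smooth functions onto another RKHS. The observed costs can be regressed there, for instance by their Gaussian process method CTGP.

That framework supposes that $V$ belongs to the first RKHS, which its standing assumptions do not guarantee. Saturation and barrier certificates put corners into policies, and degenerate noise need not smooth them out. Even analytic data can give a rough VF. For $\dot x=x(1-x^2)$ and $R(x)=x^2$ with discount factor $\beta<1$, one has $V(x)\asymp|x|^\beta$ near the origin.

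For such a VF, ordinary approximation theory says nothing about the residual, because $U$ takes two derivatives. Mollifying $V$ is no immediate remedy: when $V$ and the coefficients are Lipschitz, the classical commutator estimate only shows that the residual stays bounded. Recent analyses of CT reinforcement learning rely on nondegenerate noise [4, 5, 6, 7].

In this paper, we find the rate at which the residual can be driven to zero for an arbitrary Lipschitz closed loop. Take a Lipschitz cost and VF in dimension $d$, and ignore logarithms.

- Along the trajectories of the policy, the two derivatives cost nothing. Root mean square residual $\delta$ is reached with $\delta^{-d}$ Fourier basis functions, the number needed to approximate $V$ alone.
- A uniform residual $\delta$, which certifies a policy update, is reached with $\delta^{-3d/2}$ Fourier basis functions. The exponent is optimal for $d\ge3$.

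Table 1 compares these results with earlier ones.

**Table 1: Relations to earlier results**

| | Noise | Regularity | Conclusion |
|---|---|---|---|
| Kernel framework [1] | arbitrary | $V$ in a smooth RKHS | $U$ is one-to-one |
| Temporal differences [4, 5] | uniformly elliptic | smooth coefficients | bounds uniform in the time interval |
| Shaken coefficients [8] | arbitrary | Lipschitz | one-sided residual bound |
| **This work** | **arbitrary** | **Lipschitz** | **two-sided bounds, sharp exponents** |

## 2 Problem setting

We fix a policy $\phi$ and absorb it into the notation. The closed loop is

$$dx=h(x)\,dt+\eta(x)\,dw,\qquad x\in\mathbb R^d,\tag{1}$$

where $w$ is a Brownian motion in $\mathbb R^m$. Its transition semigroup is $P_t$.

**Assumption 1.** The functions $h$ and $\eta$ are Lipschitz continuous.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is compact, and a solution that starts in $\mathcal X$ stays there almost surely.

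In the setting of [1], these hold with $\mathcal X$ the closure of the invariant open set. No condition is placed on the rank of $\eta$.

For a discount factor $\beta>0$ and a continuous cost $R$, put

$$V:=\int_0^\infty e^{-\beta t}P_tR\,dt,\qquad \mathcal Lv:=\tfrac12\operatorname{tr}(\eta\eta^{\mathsf T}D^2v)+h\cdot\nabla v,\qquad U:=\beta-\mathcal L .$$

For $0<s\le1$, let $C^s$ denote the $s$-Hölder functions on $\mathcal X$, so that $s=1$ means Lipschitz. By Gronwall's inequality, there is $\omega\ge0$ such that solutions from $x$ and $x'$ satisfy $E|x(t)-x'(t)|^2\le e^{2\omega t}|x-x'|^2$. Hence

$$R\in C^s\ \text{ and }\ s\omega<\beta\quad\Longrightarrow\quad V\in C^s.\tag{2}$$

For every Hölder cost and every $\beta>0$, therefore, $R$ and $V$ lie in $C^s$ for some $s$.

For an initial law $\nu$ on $\mathcal X$, let $\mu_\nu:=\beta\int_0^\infty e^{-\beta t}\nu P_t\,dt$ be the discounted occupation measure. We write $\mu_x$ when $\nu$ is a point mass. Residuals are measured by

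$$\|r\|_p:=\sup_{x\in\mathcal X}\|r\|_{L^p(\mu_x)}\quad(1\le p<\infty),\qquad \|r\|_\infty:=\sup_{\mathcal X}|r|.$$

These quantities increase with $p$. The *on-policy* norm $\|r\|_2$ dominates the $L^2$ norm for every occupation measure, including every invariant law. The uniform norm covers all *off-policy* distributions. For $v\in C^2(\mathbb R^d)$, Dynkin's formula gives

$$\beta\,(v-V)(x)=\int(Uv-R)\,d\mu_x,\qquad x\in\mathcal X.\tag{3}$$

We use two approximation spaces.

- $\mathcal H_\sigma$ is the RKHS of the Gaussian kernel $\kappa^V(x,y)=(2\pi\sigma^2)^{-d/2}e^{-|x-y|^2/2\sigma^2}$.
- $\mathcal T_\sigma$ is the space of $Q$-periodic trigonometric polynomials with frequencies of length at most $1/\sigma$. Here $Q$ is a fixed cube containing $\mathcal X$ in its interior.

Constants $C,c>0$ may change from line to line. In the upper bounds they depend on $d,m,\mathcal X,Q,\beta,s$, on the sizes and Lipschitz constants of $h,\eta$ over $Q$, and on the $C^s$ norms of $R,V$.

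## 3 Smooth approximation of a nonsmooth CT-VF

The approximant is built in four steps. Logarithms are ignored in this overview.

1. Add independent noise of size $\varepsilon\ge\sigma$ in every direction. Let $u$ be a VF of the resulting auxiliary system.
2. Observe that $\nabla u$ is almost a martingale along trajectories: its expected change over time $t$ is $O(\sqrt t)$.
3. Deduce that $|D^2u|\lesssim\varepsilon^{-1}$, and that $\eta^{\mathsf T}D^2u$ is much smaller. The latter is $O(\varepsilon^{-1/2})$ everywhere and $O(1)$ in mean square along trajectories of (1).
4. Average translates of $u$ over distances of order $\sigma$ to obtain an element of $\mathcal H_\sigma$ or $\mathcal T_\sigma$.

The added noise leaves a residual of size $\varepsilon^2|D^2u|$. To leading order, a translation by $z$ adds $|z|\,|\eta^{\mathsf T}D^2u|$. The total in $L^p$ is

$$\varepsilon+\sigma\,\varepsilon^{1/p-1/2}.$$

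The two terms balance at $\varepsilon=\sigma^{\gamma_p}$, where

$$\gamma_p:=\frac{2p}{3p-2},\qquad \gamma_2=1,\qquad\gamma_\infty=\frac23 .$$

The auxiliary system appears only in the proof. The algorithms use the original operator $U$.

## 4 Theoretical analyses

**Theorem 1.** Under Assumptions 1 and 2, suppose that $R,V\in C^s$. Let $2\le p\le\infty$ and $0<\sigma\le1/4$.

(a) There is $v\in\mathcal H_\sigma$ with $\|v\|_{\mathcal H_\sigma}\le C$ and

$$\|Uv-R\|_p\le C\big(\sigma^{\gamma_p}\log^2(1/\sigma)\big)^s.\tag{4}$$

For $p=2$, the same $v$ also satisfies $\|Uv-R\|_\infty\le C\sigma^{s-1/2}\log^{2s}(1/\sigma)$.

(b) The same bounds hold for some $v\in\mathcal T_\sigma$ with $\sup|v|\le C$.

*Proof.* See Appendices A and B. ∎

The converse applies to any approximants that do not vary below the scale $\sigma$. We say that a family of smooth functions $(v_\sigma)$ *has resolution $\sigma$* if there are constants $A\ge0$ and $C_0,C_1,\dots$ such that

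$$\sup_{\mathcal X}|D^jv_\sigma|\le C_j\,\sigma^{-A-j}\qquad\text{for all }j\ge0.$$

This holds if $\|v_\sigma\|_{\mathcal H_\sigma}$ grows at most polynomially in $1/\sigma$, by (D.1) below. By Bernstein's inequality, it also holds for elements of $\mathcal T_\sigma$ whose supremum grows at most polynomially.

**Theorem 2.** Let $d\ge3$, $2\le p\le\infty$, $0<s\le1$ and $\beta>0$. There are a system satisfying Assumptions 1 and 2, and a cost with $R,V\in C^s$, with the following properties.

(a) For every family of resolution $\sigma$ and every $b>s\gamma_p$,

$$\sigma^{-b}\,\|Uv_\sigma-R\|_p\to\infty\qquad(\sigma\to0).$$

(b) If $p=\infty$, there is a fixed probability measure $\mu$ on $\mathcal X$ for which (a) holds with $\|\cdot\|_{L^1(\mu)}$ in place of $\|\cdot\|_\infty$.

*Proof.* See Section 7 and Appendix C. ∎

The system does not depend on $\sigma$. For it, the best residual at resolution $\sigma$ is exactly $\sigma^{s\gamma_p+o(1)}$. Part (b) shows that the exponent $2/3$ also limits least squares with off-policy samples.

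**Special case: additive noise.** If $\eta$ is constant, including $\eta=0$, the term $|z|\,|\eta^{\mathsf T}D^2u|$ is absent from the proof. Taking $\varepsilon=\sigma$ then gives the uniform bound $C(\sigma\log^2(1/\sigma))^s$. The loss from $1$ to $2/3$ is thus caused by noise that depends on the state or the control.

## 5 Relations to existing works

First, estimates such as (3), which turn a small residual into a small VF error, are classical; see [9] for a recent use with kernels and neural networks. Our question is whether a small residual is available at a given resolution. Its qualitative form asks whether smooth functions form a core for the generator. This is classical for twice differentiable diffusion matrices [10, Chapter 8], and cores under Lipschitz coefficients are studied in [11]. Density alone gives no bandwidth and no rate, and our contribution is the rate.

Second, averaging translates is an idea from Krylov's method of shaking the coefficients [8]. That method gives a smooth function close to $V$ whose residual has a prescribed sign. A squared loss penalizes both signs, and the estimates on $\eta^{\mathsf T}D^2u$ supply the two-sided control.

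Third, the standard error bound for temporal-difference (TD) fixed points [12] deteriorates as the time interval shrinks. Mou and Zhu [4] obtain a bounded approximation factor under uniform ellipticity, and conjecture that Hörmander's condition suffices. We do not bound that factor. Corollary 1 shows instead that the optimal worst-case rate needs no condition on the noise.

Lastly, several tools are borrowed. Lemma A.1 combines the Bismut–Elworthy–Li formula [14] with the semigroup interpolation method of Lunardi [15]. The dyadic induction in Lemma A.3 is of the kind used by Peligrad and Utev [16]. Producing elements of a Gaussian RKHS by convolution is standard in regression [17].

## 6 Applications

**CTGP.** We observe $c_i=R(x_i)+\xi_i$ for $1\le i\le n$. The $\xi_i$ are independent $\mathcal N(0,\sigma_o^2)$ variables with $\sigma_o>0$, independent of the states. The CTGP estimate of [1] is the minimizer over $\mathcal H_\sigma$ of

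$$\sum_{i=1}^n\big(c_i-Uv(x_i)\big)^2+\sigma_o^2\|v\|_{\mathcal H_\sigma}^2.\tag{5}$$

**Theorem 3.** Assume the conditions of Theorem 1 and take $\sigma=n^{-1/(2s+d)}$. Put $\delta_n:=n^{-2s/(2s+d)}\log^{d+4}n$. The following hold for large $n$, with $C$ also depending on $\sigma_o$ and, in (b), on $B$.

(a) Sample one trajectory at the times $(i-1+\vartheta)\Delta t$, where $\vartheta$ is an independent uniform variable on $[0,1]$ and $n\Delta t\ge1$. The CTGP estimate $\hat V$ satisfies

$$E\,\frac1n\sum_{i=1}^n(U\hat V-R)^2(x_i)\le C\delta_n,$$

uniformly in $\Delta t$ and in the initial state.

(b) Let $s>1/2$ and $B>\max(1,\|R\|_\infty)$. Draw the $x_i$ independently from $\mu_\nu$. Let $\hat V$ minimize the sum in (5) over the convex set $\{v:\|v\|_{\mathcal H_\sigma}\le n,\ \|Uv\|_\infty\le B\}$. Then

$$\beta^2E\|\hat V-V\|^2_{L^2(\nu)}\le E\|U\hat V-R\|^2_{L^2(\mu_\nu)}\le C\delta_n .$$

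*Proof.* See Appendix D. ∎

Part (a) needs neither stationarity nor mixing. The states in (b) are the end points of independent episodes stopped at exponential times.

The rate in (b) is minimax over the class of systems, up to the logarithm. Indeed, for $h=\eta=0$ and $\nu$ uniform on a cube, $V=R/\beta$. The problem is then Hölder regression, whose minimax squared error is of order $n^{-2s/(2s+d)}$ [19].

**TD fixed points.** Let $\pi$ be an invariant law on $\mathcal X$, and let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto $\mathcal T_\sigma$. The Bellman operator for the time interval $\Delta t$ is

$$\mathcal Bv:=\int_0^{\Delta t}e^{-\beta t}P_tR\,dt+e^{-\beta\Delta t}P_{\Delta t}v.$$

Model-free TD learning aims at the fixed point $\bar v=\Pi\mathcal B\bar v$.

**Corollary 1.** Under the conditions of Theorem 1, $\|\bar v-V\|_{L^2(\pi)}\le C(\sigma\log^2(1/\sigma))^s$, with $C$ independent of $\Delta t$ and $\pi$.

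*Proof.* Take $v\in\mathcal T_\sigma$ from Theorem 1 with $p=2$. Put $r=Uv-R$ and $\alpha=e^{-\beta\Delta t}$. Dynkin's formula gives $v-\mathcal Bv=\int_0^{\Delta t}e^{-\beta t}P_tr\,dt$. Since $P_t$ and $\Pi$ are contractions of $L^2(\pi)$,

$$\|\bar v-v\|_{L^2(\pi)}\le\alpha\|\bar v-v\|_{L^2(\pi)}+(1-\alpha)\|r\|_2/\beta .$$

Thus $\|\bar v-v\|_{L^2(\pi)}\le\|r\|_2/\beta$. By (3), the same bound holds for $v-V$. ∎

**Barrier-certified policy updates.** Let $\phi^+$ be greedy with respect to a smooth $v$, over sets of certified controls that contain $\phi(x)$. Suppose that its closed loop satisfies Assumptions 1 and 2, and write $r=Uv-R$. Greediness gives

$$R^{\phi^+}+\mathcal L^{\phi^+}v\le R+\mathcal Lv\le\beta v+\|r\|_\infty.$$

Applying (3) to both policies yields $V^{\phi^+}\le V+2\|r\|_\infty/\beta$. By Theorem 1, a kernel critic can therefore guarantee improvement up to $C(\sigma^{2/3}\log^2(1/\sigma))^s$, even when $\nabla V$ does not exist.

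## 7 Example: noise proportional to the control

We now describe the system of Theorem 2 for $d=3$. For $d>3$, add coordinates that do not move and range over a cube.

Let $D$ be the open unit disc, and let $\theta$ be an angle. The state space is the solid torus

$$\mathcal X=\{(y_1,(3+y_2)\cos\theta,(3+y_2)\sin\theta):y\in\overline D\}.$$

With independent Brownian motions $w^{(1)}\in\mathbb R^2$ and $w^{(2)}\in\mathbb R$, the dynamics is

$$dy=\zeta(y)\,dw^{(1)},\qquad d\theta=\phi(y)\,dw^{(2)}.\tag{6}$$

Here $\zeta\in C_c^\infty(D)$ equals $1$ on $\{|y|\le1/2\}$, and the policy $\phi$ sets the strength of the angular noise.

Fix a nonzero $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$. For $j\ge10$, define

$$\ell_j=2^{-j},\qquad k_j=\ell_j^{-2},\qquad M_j=k_j^{1/\gamma_p}=\ell_j^{-3+2/p},\qquad o_j=(0,1/j),$$

and $\chi_j(y)=\chi((y-o_j)/\ell_j)$. The policy and the cost are

$$\phi(y)=\sum_{j\ge10}\frac{\chi_j(y)}{j}\Big(\ell_j+\frac{\cos M_jy_1}{M_j}\Big),\qquad R=\sum_{j\ge10}j^{-2}k_j^{-s}\cos k_j\theta.\tag{7}$$

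The $j$-th patch of noise is too small to erase the angular mode $k_j$ from $V$, so an accurate $v$ must contain that mode. On the patch, the term $\phi^2\partial_\theta^2v$ then oscillates in $y_1$ at the frequency $M_j$. If $v$ cannot resolve this frequency, no other term of $Uv-R$ cancels the oscillation.

## 8 Conclusion and future work

We determined the worst-case exponents for approximating the Bellman equation of a Lipschitz diffusion by smooth functions. On-policy, the residual decays as fast as the best approximation error of the VF, up to logarithms. Off-policy, one third of the exponent can be lost.

Several questions remain. The logarithms are not optimized, and we prove no lower bound for $d\le2$. We do not treat $\beta=0$ or a learned model. It would also be useful to obtain the VF bound of Theorem 3(b) for the unconstrained estimate from a single trajectory.

## Appendix A. Tools to prove Theorem 1

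Multiply $h$ and $\eta$ by a smooth cutoff that equals $1$ near $\mathcal X$ and is supported inside $Q$, and extend them periodically. A constant $\eta$ is left unchanged. Solutions starting in $\mathcal X$ are unaffected, and the coefficients are now bounded. We write $|\cdot|_0$ for the supremum over $\mathbb R^d$.

For $0<\varepsilon\le1/2$, put

$$\Lambda=\log(1/\varepsilon),\qquad t_j=2^{-j},\qquad J=\lceil8\log_2(1/\varepsilon)\rceil .$$

Then $J\le C\Lambda$ and $\sqrt{t_J}\le\varepsilon^4$. No constant below depends on $\varepsilon$.

**The auxiliary system.** Let $f$ be periodic and $1$-Lipschitz, with $|f|_0\le1$. Let $\bar h,\bar\eta,\bar f$ be the convolutions of $h,\eta,f$ with a smooth, compactly supported probability density at scale $\varepsilon^2$. They differ from the original functions by $O(\varepsilon^2)$, and their derivatives of order $i\ge1$ are $O(\varepsilon^{2-2i})$. Consider

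$$dY=\bar h(Y)\,dt+\bar\eta(Y)\,dw+\varepsilon\,dw',$$

where $w'$ is an independent Brownian motion in $\mathbb R^d$. Its semigroup is $\bar P_t$ and its generator is $\bar{\mathcal L}$.

We use two standard facts. First, suppose that the coefficients of an SDE have bounded derivatives of orders one to four. Then the first three derivatives of its flow exist and have $q$-th moments at most $Ce^{Ct}$. The constant depends only on $q$, the dimensions and those derivative bounds [13]. Apply this to $Y/\varepsilon^2$, whose coefficients have derivatives bounded independently of $\varepsilon$. The chain rule and the equation for $DY_t$ give

$$|D^i\bar P_t\bar f|_0\le Ce^{Ct}\varepsilon^{2-2i}\quad(i=1,2,3),\qquad E|DY_t-I|^2\le Ct\quad(t\le1).\tag{A.1}$$

Second, for $\varphi\in C_b^2$ and a unit vector $\mathbf e$, the Bismut–Elworthy–Li formula [14], applied to the noise $w'$, reads

$$\partial_{\mathbf e}\bar P_t\varphi=\frac1{\varepsilon t}E\Big[\varphi(Y_t)\int_0^t(DY_r\,\mathbf e)\cdot dw'_r\Big].$$

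Consequently,

$$|\nabla\bar P_t\varphi|_0\le\frac{C|\varphi|_0}{\varepsilon\sqrt t},\qquad 0<t\le1.\tag{A.2}$$

Fix $\lambda\ge\max(1,\beta)$ larger than the growth exponent in (A.1), and set

$$u:=\int_0^\infty e^{-\lambda t}\bar P_t\bar f\,dt.$$

Then $u$ is periodic and belongs to $C_b^3$. It satisfies $(\lambda-\bar{\mathcal L})u=\bar f$ and $|u|_0\le|f|_0$. Let $g$ be any first partial derivative of $u$. By (A.1),

$$|g|_0\le C,\qquad|\nabla g|_0+|D^2g|_0\le C\varepsilon^{-4}.\tag{A.3}$$

For $z\in\mathbb R^d$, write $g_z=g(\cdot-z)$ and $u_z=u(\cdot-z)$.

**Lemma A.1.** We have $|\nabla g|_0\le C\Lambda/\varepsilon$. Moreover, the semigroup of the original system satisfies

$$|P_tg_z-g_z|_0\le K_z\sqrt t\quad(t\le1),\qquad K_z:=C\Lambda\,(1+|z|/\varepsilon).\tag{A.4}$$

*Proof.* Differentiating $u=e^{-\lambda t}\bar P_tu+\int_0^te^{-\lambda r}\bar P_r\bar f\,dr$ gives

$$\nabla u=e^{-\lambda t}E\big[(DY_t)^{\mathsf T}\nabla u(Y_t)\big]+O(t).$$

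By (A.1), it follows that

$$|\bar P_tg-g|_0\le C\sqrt t,\qquad t\le1.\tag{A.5}$$

Now write

$$\bar P_{t_J}g=\bar P_1g+\sum_{j=1}^J\bar P_{t_j}\big(g-\bar P_{t_j}g\big).$$

By (A.2) and (A.5), each term has gradient at most $C/\varepsilon$. Thus $g$ is within $C\sqrt{t_J}\le C\varepsilon^4$ of a function with Lipschitz constant $C\Lambda/\varepsilon$. Its difference quotients with step $\varepsilon^4$ are therefore at most $C\Lambda/\varepsilon$. By (A.3), they differ from the corresponding derivatives by at most $C$. This proves the first claim.

For the second, start (1) at $x$ and $Y$ at $x-z$, with the same $w$. The difference $\Delta_t=x(t)-z-Y_t$ starts at zero. Its drift and diffusion coefficients are bounded by $C(|\Delta_t|+|z|+\varepsilon)$. Gronwall's inequality gives $E|\Delta_t|^2\le C(\varepsilon+|z|)^2t$ for $t\le1$. Hence

$$|P_tg_z(x)-\bar P_tg(x-z)|\le C\frac\Lambda\varepsilon(\varepsilon+|z|)\sqrt t.$$

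Together with (A.5), this proves (A.4). ∎

**Lemma A.2.** We have $|\eta^{\mathsf T}\nabla g_z|_0\le CK_z\,\varepsilon^{-1/2}$.

*Proof.* First let $z=0$. Fix $x$ and define $G(y)=g(x+\eta(x)y)$ for $y\in\mathbb R^m$. Then $\nabla G(0)=\eta(x)^{\mathsf T}\nabla g(x)$. Let $H_t$ be the semigroup of Brownian motion in $\mathbb R^m$.

Start (1) at $x'=x+\eta(x)y$. Since $E|x(r)-x|^2\le C(|y|^2+r)$ for $r\le1$, the Itô isometry gives

$$E|x(t)-x'-\eta(x)w_t|\le C(t+|y|\sqrt t),\qquad t\le1.$$

Using both parts of Lemma A.1, we obtain

$$|H_tG(y)-G(y)|\le C\Lambda\Big(\sqrt t+\frac{t+|y|\sqrt t}{\varepsilon}\Big).$$

Apply the identity $\nabla H_tF(0)=t^{-1}E[F(w_t)w_t]$ to $F=H_tG-G$. This yields

$$|\nabla H_{2t}G(0)-\nabla H_tG(0)|\le C\Lambda\,(1+\sqrt t/\varepsilon).$$

The same identity gives $|\nabla H_\varepsilon G(0)|\le C\varepsilon^{-1/2}$. By (A.3), we also have $|\nabla H_{\varepsilon t_J}G(0)-\nabla G(0)|\le C$. Summing over $t=\varepsilon t_j$ for $1\le j\le J$, we conclude that

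$$|\nabla G(0)|\le C\Lambda\,(J+\varepsilon^{-1/2})\le C\Lambda\,\varepsilon^{-1/2}.$$

For general $z$, replacing $\eta(x-z)$ by $\eta(x)$ costs at most $C|z|\Lambda/\varepsilon$. ∎

**Lemma A.3.** We have $\|\eta^{\mathsf T}\nabla g_z\|_2\le C\Lambda K_z$.

*Proof.* Start (1) at any point. Put $Z_t=g_z(x(t))$ and

$$q_j^2:=\sum_{i=0}^{2^j-1}E\big|Z_{(i+1)t_j}-Z_{it_j}\big|^2 .$$

Each increment at level $j-1$ is the sum of two consecutive increments $a,b$ at level $j$. By the Markov property and (A.4),

$$|E[ab]|\le K_z\sqrt{t_j}\,(Ea^2)^{1/2}.$$

Summing over the $2^{j-1}$ pairs and using the Cauchy–Schwarz inequality gives $q_{j-1}^2\ge q_j^2-2K_zq_j$. Hence $q_j\le q_{j-1}+2K_z$. Since $q_0\le C$, we obtain $q_J\le C\Lambda K_z$.

By Itô's formula, $dZ=\nabla g_z^{\mathsf T}\eta\,dw+\mathcal Lg_z\,dt$, and $|\mathcal Lg_z|_0\le C\varepsilon^{-4}$ by (A.3). The Itô isometry and the triangle inequality give

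$$\Big(E\int_0^1|\eta^{\mathsf T}\nabla g_z|^2(x(t))\,dt\Big)^{1/2}\le q_J+C\varepsilon^{-4}\sqrt{t_J}\le C\Lambda K_z .$$

This holds for every starting point. The Markov property lets us sum it over unit time intervals with the discount weights. ∎

## Appendix B. Proof of Theorem 1

**Residual of a translate.** Interpolating between Lemmas A.2 and A.3 gives, for $2\le q\le\infty$,

$$\|\eta^{\mathsf T}D^2u_z\|_q\le C\Lambda^2(1+|z|/\varepsilon)\,\varepsilon^{1/q-1/2}.\tag{B.1}$$

Put $e(x)=\bar\eta(x-z)-\eta(x)$, so that $|e|\le C(\varepsilon^2+|z|)$. The equation for $u$ at the point $x-z$ yields

$$\begin{aligned}(\lambda-\mathcal L)u_z-f={}&\bar f(\cdot-z)-f+\big(\bar h(\cdot-z)-h\big)\cdot\nabla u_z\\&+\tfrac12\operatorname{tr}\big[(e\eta^{\mathsf T}+\eta e^{\mathsf T}+ee^{\mathsf T}+\varepsilon^2I)D^2u_z\big].\end{aligned}$$

Since $|\nabla u|_0\le C$ and $|D^2u|_0\le C\Lambda/\varepsilon$,

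$$|(\lambda-\mathcal L)u_z-f|\le C\Lambda\big(\varepsilon+|z|^2/\varepsilon\big)+C|z|\,|\eta^{\mathsf T}D^2u_z|.\tag{B.2}$$

If $\eta$ is constant, then $e=0$ and the last term is absent.

**Averaging.** Let $\rho$ be a fixed Schwartz function with integral one. For $\sigma\le\varepsilon$, set $v=\int\rho(y)\,u_{\sigma y}\,dy$. By (B.1), (B.2) and Minkowski's inequality,

$$\|(\lambda-\mathcal L)v-f\|_q\le C\Lambda^2\big(\varepsilon+\sigma\varepsilon^{1/q-1/2}\big).\tag{B.3}$$

**Hölder data and the original discount.** Let $F=R+(\lambda-\beta)V$ on $\mathcal X$. The resolvent identity gives $V=\int_0^\infty e^{-\lambda t}P_tF\,dt$ there.

Extend $F$ to a periodic $s$-Hölder function, and mollify it at the scale $\tau=\varepsilon\Lambda^2\le1$. The result $F_\tau$ is bounded by $C$, has Lipschitz constant at most $C\tau^{s-1}$, and satisfies $|F-F_\tau|_0\le C\tau^s$.

The construction of $u$ and $v$ is linear in $f$. Apply it to $F_\tau$. Then $|u|_0\le C$, and (B.3) shows that $r_0:=(\lambda-\mathcal L)v-F$ satisfies

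$$\|r_0\|_q\le C\tau^s\big(1+\sigma\varepsilon^{1/q-3/2}\big).\tag{B.4}$$

On $\mathcal X$, Dynkin's formula gives $v-V=\int_0^\infty e^{-\lambda t}P_tr_0\,dt$. Hence $\|v-V\|_\infty\le\|r_0\|_q/\beta$. Because

$$Uv-R=r_0-(\lambda-\beta)(v-V),$$

the bound (B.4) also holds for $Uv-R$.

Choose $\varepsilon=\sigma^{\gamma_p}$. Then $\sigma\le\varepsilon\le1/2$ and $\sigma=\varepsilon^{3/2-1/p}$. Taking $q=p$ gives (4). For $p=2$, taking $q=\infty$ gives the additional uniform bound.

**Proof of (a).** Let $\rho$ be the density of $\mathcal N(0,I/2)$, and put $\rho_\sigma=\sigma^{-d}\rho(\cdot/\sigma)$. Since

$$\kappa^V(x,y)=\langle\rho_\sigma(x-\cdot),\rho_\sigma(y-\cdot)\rangle_{L^2(\mathbb R^d)},$$

the function $\tilde v=\rho_\sigma*(1_Qu)$ belongs to $\mathcal H_\sigma$, with norm at most $\|1_Qu\|_{L^2}\le C$. The set $\mathcal X$ has positive distance from the complement of $Q$. Therefore $v-\tilde v$ and its first two derivatives are $O(\sigma)$ on $\mathcal X$, and $\tilde v$ satisfies the same residual bounds.

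**Proof of (b).** Choose $\rho$ real and even, with Fourier transform supported in the unit ball. Since $u$ is periodic, $v\in\mathcal T_\sigma$, and $|v|_0\le C$. ∎

## Appendix C. Proof of Theorem 2

**The assumptions.** The discs $D_j$ with centre $o_j$ and radius $j^{-2}/4$ are disjoint and lie in $\{|y|\le1/4\}$. The function $\chi_j$ is supported in the concentric disc $B_j$ of radius $\ell_j\le j^{-2}/8$. Since $M_j\ge\ell_j^{-2}$, the $j$-th term of $\phi$ has gradient $O(1/j)$. Thus $\phi$ is Lipschitz.

By Itô's formula, (6) becomes an SDE in $\mathbb R^3$ whose coefficients are Lipschitz and compactly supported in the interior of $\mathcal X$. Both $\mathcal X$ and its interior are therefore invariant.

The series for $R$ converges in $C^s$. We take $\beta>\omega$, so that $V\in C^s$ by (2). Any other discount is reached by replacing $(h,\eta,R,\beta)$ with $(ch,\sqrt c\,\eta,cR,c\beta)$. This leaves $V$ and the norms unchanged, and multiplies residuals by $c$.

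Fix $0<\iota<1/2$. For small $\sigma$, let $j$ be the least index with $M_j^{1-\iota}\ge1/\sigma$. Write $\ell,k,M$ for $\ell_j,k_j,M_j$, and put

$$a=j^{-2}k^{-s},\qquad v=v_\sigma,\qquad r=Uv-R.$$

For a function $F$ on $\mathcal X$, let $\tilde F(y)=\pi^{-1}\int_0^{2\pi}F(y,\theta)\cos k\theta\,d\theta$. Let $m_j$ be the uniform law on $B_j\times[0,2\pi)$.

**The mode survives in $V$.** Given the path of $y$, the angular increment is Gaussian with variance $\int_0^t\phi^2(y(t'))\,dt'$. Hence

$$\tilde V(y)=a\int_0^\infty e^{-\beta t}\,E_y\exp\Big(-\frac{k^2}2\int_0^t\phi^2(y(t'))\,dt'\Big)dt .$$

Start in $B_j$. Until it leaves $D_j$, the process $y$ is a planar Brownian motion. It remains in $D_j$ up to time $j^{-5}$ with probability tending to one as $j\to\infty$.

On $D_j$ we have $k^2\phi^2\le4j^{-2}\ell^{-2}1_{B_j}$. The expected time that a planar Brownian motion spends in $B_j$ before time one is at most

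$$\int_0^1\min\{1,\ell^2/(2t)\}\,dt\le Cj\ell^2 .$$

So the expected exponent accumulated before time one and before leaving $D_j$ is $O(1/j)$. Using $e^{-x}\ge1-x$, we obtain $\tilde V\ge caj^{-5}$ on $B_j$ for large $j$. By (3), it follows that

$$\ell^{-2}\int\chi_j^3\,\tilde v\,dy\ge caj^{-5}-C\|r\|_{L^1(\mu_{m_j})}.\tag{C.1}$$

**The oscillation cannot be cancelled.** On $B_j$,

$$\tilde r=\beta\tilde v-\tfrac12\Delta\tilde v+\tfrac12k^2\phi^2\tilde v-a .$$

Multiply by $\chi_j\cos My_1$ and integrate. The trigonometric polynomial

$$(\ell+M^{-1}\cos My_1)^2\cos My_1$$

has constant term $\ell/M$. Every other contribution to the integral has the form $\int G\cos(iMy_1)\,dy$ with $i\in\{1,2,3\}$ and $G\in C_c^\infty(B_j)$.

Since $1/\sigma$ and $1/\ell$ are at most $M^{1-\iota}$, and $k\le M$, these functions satisfy

$$|\partial_{y_1}^NG|\le C_NM^{A+4}M^{(1-\iota)N}\qquad\text{for all }N.$$

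Repeated integration by parts shows that their contributions are $O(M^{-\infty})$, that is, smaller than every power of $1/M$. Therefore

$$\int\tilde r\,\chi_j\cos My_1\,dy=\frac{k^2\ell}{2j^2M}\int\chi_j^3\,\tilde v\,dy+O(M^{-\infty}).$$

The left side has absolute value at most $C\ell^2\|r\|_{L^1(m_j)}$. Also, $k^2\ell/M=\ell^{-2/p}$. Combining this with (C.1) gives

$$caj^{-5}\le C\|r\|_{L^1(\mu_{m_j})}+Cj^2\ell^{2/p}\|r\|_{L^1(m_j)}+O(M^{-\infty}).\tag{C.2}$$

**Proof of (a).** The first norm in (C.2) is at most $\|r\|_p$.

For the second, start at $y=0$ with a uniform angle. The angle remains uniform and independent of $y(t)$. The discounted occupation density of Brownian motion killed at $|y|=1/2$ is bounded below on $\{|y|\le1/4\}$. Hence

$$\ell^{2/p}\|r\|_{L^1(m_j)}\le\ell^{2/p}\|r\|_{L^p(m_j)}\le C\|r\|_p .$$

For small $\sigma$, (C.2) now gives

$$\|r\|_p\ge cj^{-9}k^{-s}=cj^{-9}M^{-s\gamma_p}.$$

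By the choice of $j$, we have $M\le8\sigma^{-1/(1-\iota)}$ and $j=O(\log(1/\sigma))$. Choosing $\iota$ with $s\gamma_p/(1-\iota)<b$ proves (a).

**Proof of (b).** Let $\mu$ be the probability measure proportional to $\sum_{i\ge10}i^{-2}(m_i+\mu_{m_i})$. For $p=\infty$, (C.2) gives $\|r\|_{L^1(\mu)}\ge cj^{-11}M^{-2s/3}$. We conclude as in (a). ∎

## Appendix D. Proof of Theorem 3

**Finite-dimensional reduction.** By the Fourier representation of the Gaussian kernel and the Cauchy–Schwarz inequality, unit vectors $\mathbf e_1,\dots,\mathbf e_k$ satisfy

$$|\partial_{\mathbf e_1}\cdots\partial_{\mathbf e_k}v|_0\le C\sigma^{-d/2-k}\sqrt{2^kk!}\;\|v\|_{\mathcal H_\sigma}.\tag{D.1}$$

Here we used Hölder's inequality and the bound $EZ^{2k}\le2^kk!$ for a standard normal $Z$.

Cover $\mathcal X$ by $O(\sigma^{-d})$ disjoint cubes of diameter $\sigma$, and take $k=\lceil\log n\rceil$. On each cube, define $Tv$ by applying $U$ to the Taylor polynomial of $v$ of degree $k+1$ at the centre. The map $T$ is linear, with rank $N\le C\sigma^{-d}\log^dn$. For large $n$,

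$$\|Uv-Tv\|_\infty\le C\sigma^{-d/2-2}\frac{\sqrt{2^{k+2}(k+2)!}}{k!}\|v\|_{\mathcal H_\sigma}\le n^{-2}\|v\|_{\mathcal H_\sigma}.\tag{D.2}$$

Let $v_*$ be the function of Theorem 1(a) for $p=2$, and put $r_*=Uv_*-R$.

**Proof of (a).** Condition on the states. Let $S$ be the map $v\mapsto(Uv(x_i))_{i\le n}$, and let $G=SS^*$ be the Gram matrix. The conditional mean of $\hat V$ minimizes (5) with noiseless data. Comparing it with $v_*$, the bias–variance decomposition gives

$$E_\xi\sum_i(U\hat V-R)^2(x_i)\le\sum_ir_*^2(x_i)+\sigma_o^2\|v_*\|^2_{\mathcal H_\sigma}+\sigma_o^2\operatorname{tr}\big[G^2(G+\sigma_o^2I)^{-2}\big].$$

By (D.2), all but $N$ eigenvalues of $G$ are at most $n^{-3}$. The trace is therefore at most $N+C$.

The uniform offset, the Markov property and $n\Delta t\ge1$ give

$$E\,\frac1n\sum_ir_*^2(x_i)=\frac1{n\Delta t}E\int_0^{n\Delta t}r_*^2(x(t))\,dt\le C\|r_*\|_2^2 .$$

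The expected error is thus at most $C\big(\sigma^{2s}\log^4n+N/n\big)\le C\delta_n$.

**Proof of (b).** We use the following oracle inequality [18, Lemma 4]. Suppose that $R$ and all members of a class $\mathcal F$ are bounded by $B\ge1$. Let $\mathcal N(\delta)$ be the covering number of $\mathcal F$ in the uniform norm, with $0<\delta\le1$. For independent states with law $\mu$ and independent Gaussian noise, the least squares estimate $\hat F$ satisfies

$$E\|\hat F-R\|_{L^2(\mu)}^2\le4\inf_{F\in\mathcal F}\|F-R\|_{L^2(\mu)}^2+C\,\frac{1+\log\mathcal N(\delta)}n+C\delta,$$

where $C$ depends only on $B$ and $\sigma_o$.

Take $\mathcal F=\{Uv:\|v\|_{\mathcal H_\sigma}\le n,\ \|Uv\|_\infty\le B\}$. Since $s>1/2$, Theorem 1 gives $\|r_*\|_\infty\to0$. Hence $Uv_*\in\mathcal F$ for large $n$.

By (D.2), $\mathcal F$ lies within $1/n$ of the ball of radius $B+1$ in an $N$-dimensional normed space. Thus $\log\mathcal N(4/n)\le CN\log n$. The oracle inequality gives $E\|U\hat V-R\|^2_{L^2(\mu_\nu)}\le C\delta_n$. The bound on $\hat V-V$ follows from (3) and Jensen's inequality. ∎

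## References

[1] M. Ohnishi, M. Yukawa, M. Johansson and M. Sugiyama. Continuous-time value function approximation in reproducing kernel Hilbert spaces. *NeurIPS*, 2018. arXiv:1806.02985.

[2] K. Doya. Reinforcement learning in continuous time and space. *Neural Computation* 12, 2000.

[3] K. G. Vamvoudakis and F. L. Lewis. Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem. *Automatica* 46, 2010.

[4] W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966.

[5] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

[6] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.

[7] M. Asero, E. Bandini, A. Cosso and L. Perelli. Continuous-time q-learning with nonsmooth value functions: a BSDE approach. arXiv:2610.20169.

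[8] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117, 2000.

[9] Y. Nakano. Convergence of kernel and neural-network methods for Hamilton–Jacobi–Bellman equations on unbounded domains. arXiv:2610.09299.

[10] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[11] G. Da Prato and M. Röckner. Cores for generators of some Markov semigroups. BiBoS preprint 10-10-364.

[12] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.

[13] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[14] K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* 125, 1994.

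[15] A. Lunardi. An interpolation method to characterize domains of generators of semigroups. *Semigroup Forum* 53, 1996.

[16] M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33, 2005.

[17] M. Eberts and I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.* 7, 2013.

[18] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 2020.

[19] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
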